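\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wie}{\mathcal{W}}
\DeclareMathOperator{\Ca}{Cap}

\begin{document}
\title{What can be estimated from a sparsely observed\\ integrated Galton-Watson process?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integrated Galton-Watson process is observed only on an infinite set of dates fixed in advance. We show that its intercept, which is the immigration mean $\mu$, can always be estimated by time-weighted least squares. For a given offspring distribution, the rest of the immigration distribution obeys an all-or-nothing law, decided by a Wiener test. If a series of capacities of the set of dates diverges, an explicit estimator recovers the whole distribution. If it converges, all immigration distributions with the same mean and support induce equivalent laws for the data. For the dates $\lfloor k^p\rfloor$, $p\ge1$, the first case occurs exactly when $2\mu/\sigma^2\le 1/p$, where $\sigma^2$ is the offspring variance.
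\end{abstract}

\textbf{Keywords}: branching process with immigration, unit root, irregular sampling, capacity, Hellinger distance.

\section{Introduction}
The estimation theory of count series with a unit root has been developing quickly \citep{bip,lua,lub,luispany}. Its prototype is the Galton-Watson process with immigration
\begin{equation}\label{gw}
X_0=0,\qquad X_t=\sum_{i=1}^{X_{t-1}}Z_{i,t}+\epsilon_t,\quad t\ge1 .
\end{equation}
The offspring counts $Z_{i,t}$ have generating function $f$, mean $1$ and variance $\sigma^2>0$. The immigration counts $\epsilon_t$ have generating function $g$, mean $\mu>0$ and variance $b$. All these variables are independent. Since $\E[X_t\mid X_{t-1}]=X_{t-1}+\mu$, the process is called integrated, and $\mu$ is its intercept. Under the assumptions of Section 2, it is null recurrent if $\tau:=2\mu/\sigma^2\le1$ and transient otherwise.

When every $X_t$ is recorded, it is well understood what can be learned about immigration. \citet{ww90} estimate $\mu$ by weighted least squares (WLS) with weights $1/(1+X_{t-1})$, and \citet{lub} completes their limit theory in the recurrent case. \citet{lua} uses the weights $1/t$ and obtains one Gaussian limit for all $\tau$. Other features of $g$ behave differently. If $\tau\le1$, each of the infinitely many zeros of the process is followed by an exact draw from $g$. \citet{win91} estimates $b$ consistently in that case, and proves nonexistence results for consistent estimators in the transient case. For supercritical counterparts, see \citet{lockhart} and \citet{bhk}.

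All of these works use consecutive observations. Yet the weights $1/t$ give about the same total weight to each block $[2^j,2^{j+1})$, however long it is. This suggests that most observations are not needed to estimate the intercept, and it raises a question: \emph{which dates must be observed, and for which parameters?}

We answer this question for every infinite set $A$ of observation dates. For a finite set $B$ of integers, define the capacity
\begin{equation}\label{cap}
\Ca_\tau(B)=\Big[\min_\nu \mathcal E_\tau(\nu)\Big]^{-1},\qquad
\mathcal E_\tau(\nu)=\sum_{s,t\in B}\frac{\nu(s)\nu(t)}{(1+|s-t|)^{\tau}},
\end{equation}
where $\nu$ ranges over the probability measures on $B$, and $\Ca_\tau(\emptyset)=0$. Put
\begin{equation}\label{wiener}
\Wie_\tau(A)=\sum_{j\ge0}2^{-j\tau}\Ca_\tau(A_j),\qquad A_j=A\cap[2^j,2^{j+1}).
\end{equation}
The intercept can be estimated from any $A$. If $\Wie_\tau(A)=\infty$ and $f$ is known, then so can the whole immigration distribution. If $\Wie_\tau(A)<\infty$, then nothing about it other than $\mu$ can be estimated, even with $f$ known. There is no intermediate case, and the boundary $\tau=1$ is covered. The number of observations does not decide the matter. The perfect squares reveal $g$ whenever $\tau\le1/2$, while some sets with $t^{1-o(1)}$ dates up to time $t$ reveal only $\mu$, for every $\tau$.

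Series such as \eqref{wiener} are classical tests of whether a Markov chain visits a set infinitely often \citep{im,lamperti,bpp}. Here the series decides whether infinitely many zeros are observed, and that step is standard. Our contribution is to show that the same test governs estimation, which to our knowledge has not been considered before. Neither direction follows from the case of complete observation. An observed zero no longer yields a draw from $g$, because the next date may be far away. Conversely, positive counts also carry information on $g$, and we must show that its total is finite whenever the observed zeros stop.

Section 2 constructs the estimators and states the results. Section 3 works out examples and discusses the assumptions, and Section 4 lists open questions. The proofs are in the appendix.

\section{The estimators}
We identify distributions with their generating functions. Throughout, $f$ is fixed, has a finite fourth moment, and its support has greatest common divisor $1$. The immigration distribution belongs to the class $\mathcal G_\mu$ of distributions with mean $\mu$, finite fourth moment and $g(0)>0$, for some unknown $\mu>0$. The unit root Poisson INARCH and negative binomial autoregressive models satisfy these conditions.

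Let $A=\{t_1<t_2<\cdots\}$ be a deterministic infinite set of positive integers. Write $t_0=0$, $\Delta_k=t_k-t_{k-1}$ and $Y_k=X_{t_k}$, and let $P^A_g$ be the law of $(Y_k)_{k\ge1}$.

We begin with the intercept. The increment $Y_k-Y_{k-1}$ has mean $\mu\Delta_k$ and variance close to $\sigma^2\mu\Delta_k\bar t_k$, where $\bar t_k=(t_{k-1}+t_k)/2$. With the unit root imposed, the analogue of the estimator of \citet{lua} is therefore
\[
\tilde\mu_n=\arg\min_\mu\sum_{k=1}^n\frac{(Y_k-Y_{k-1}-\mu\Delta_k)^2}{\Delta_k\bar t_k}
=\frac1{\Lambda_n}\sum_{k=1}^n\frac{Y_k-Y_{k-1}}{\bar t_k},\qquad
\Lambda_n=\sum_{k=1}^n\frac{\Delta_k}{\bar t_k}.
\]

\begin{thm}
For every $A$ and every $\tau>0$, we have $\Lambda_n\to\infty$, $\tilde\mu_n\to\mu$ almost surely, and
\[
\sqrt{\Lambda_n}\,(\tilde\mu_n-\mu)\Rightarrow N(0,\sigma^2\mu).
\]
If $t_k/t_{k-1}\to1$, then $\Lambda_n\sim\ln t_n$.
\end{thm}

We turn to $g$. Let $f_t$ be the $t$-th iterate of $f$, with $f_0(s)=s$. The branching property gives
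\begin{equation}\label{pgf}
\E[s^{X_t}\mid X_0=x]=f_t(s)^xG_t(s),\qquad G_t(s)=\prod_{i=0}^{t-1}g(f_i(s)).
\end{equation}
For $s\in[0,1)$, and with $0^0=1$, define
\[
U_k(s)=s^{Y_k}\Big(\frac{f_{\Delta_k}(0)}{f_{\Delta_k}(s)}\Big)^{Y_{k-1}}\in[0,1].
\]
Its conditional mean given $Y_{k-1}$ is $f_{\Delta_k}(0)^{Y_{k-1}}G_{\Delta_k}(s)$. Since $G_t(s)g(f_t(s))=g(s)G_t(f(s))$, we get a moment condition that holds whatever the gap:
\begin{equation}\label{moment}
\E\big[U_k(s)\,g(f_{\Delta_k}(s))\mid Y_{k-1}\big]=g(s)\,\E\big[U_k(f(s))\mid Y_{k-1}\big].
\end{equation}
Along the orbit $s_j=f_j(s)$, these equations form a triangular system with boundary condition $g(s_j)\to1$. We solve its sample version. Let $N_n$ be the number of zeros among $Y_1,\dots,Y_n$, and let $r_n=\lfloor N_n^{1/4}\rfloor$. Set $\gamma_j=1$ for $j\ge r_n$, and
\begin{equation}\label{ghat}
\gamma_j=\frac{\sum_{k=1}^nU_k(s_j)\,\gamma_{j+\Delta_k}}{\sum_{k=1}^nU_k(s_{j+1})}
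\quad(j=r_n-1,\dots,0),\qquad \hat g_n(s):=\gamma_0 .
\end{equation}

To decide when this estimator, or any other, can succeed, we use the squared Hellinger distance $H(p,p')=1-\sum_y\sqrt{p(y)p'(y)}$. For two immigration distributions $g$ and $g^*$, let $h(x,d)$ be the value of $H$ between the two corresponding laws of $X_d$ given $X_0=x$. Finally, put
\[
\Phi(x,d)=\frac{d}{(x+d)^{1+\tau}},\qquad x\ge0,\ d\ge1 .
\]

\begin{thm}
Let $g,g^*\in\mathcal G_\mu$.
\begin{itemize}
\item[$a)$] Almost surely, $N_n\to\infty$ if $\Wie_\tau(A)=\infty$, and $N_n$ stays bounded if $\Wie_\tau(A)<\infty$.
\item[$b)$] There is a constant $C=C(f,g,g^*)$ such that $h(x,1)\le C(1+x)^{-2}$ for all $x$. If $\tau\le1$, then also $h(x,d)\le C\,\Phi(x,d)$ for all $x\ge0$ and $d\ge1$.
\item[$c)$] If $\Wie_\tau(A)<\infty$, then $\sum_k\Phi(Y_{k-1},\Delta_k)<\infty$ almost surely.
\end{itemize}
\end{thm}

Here are the ideas. For $a)$, the zeros of $(X_t)$ form a renewal process with $\Pp(X_t=0)$ of order $t^{-\tau}$, so the classical arguments apply.

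For $b)$, the key case is $x=0$. The bound then says that the whole law of $X_d$ separates $g$ from $g^*$ by no more than the order of $\Pp(X_d=0)$. To see why, consider the immigrants who arrive between $a$ and $2a$ periods before the observation. Since the means agree, the laws of their contributions differ by $O(1/a)$. This difference is masked unless few older lineages survive, which has probability of order $(a/d)^\tau$. Summing over dyadic $a$ gives $d^{-\tau}$ if $\tau<1$. At $\tau=1$ this sum loses a logarithm, which we recover from the quadratic nature of $H$.

For $c)$, the conditional Borel-Cantelli lemma is not enough. The probability of observing a zero next decays exponentially in $Y_{k-1}/\Delta_k$, whereas $\Phi$ decays only polynomially. We decompose at the last observed zero instead, and use the fact that the probability of avoiding all later zeros is concave in the population size.

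Theorem 2 leads to our main result.

\begin{thm}
Let $\mu>0$ and $\tau=2\mu/\sigma^2$.
\begin{itemize}
\item[$a)$] Suppose that $\Wie_\tau(A)=\infty$. For every $g\in\mathcal G_\mu$ and $s\in[0,1)$, we have $\hat g_n(s)\to g(s)$ almost surely. There are also strongly consistent estimators of $g$ in total variation, and of $b$, which use only $f$, $A$ and the data.
\item[$b)$] Suppose that $\Wie_\tau(A)<\infty$. If $g,g^*\in\mathcal G_\mu$ and the support of $g^*$ is contained in that of $g$, then $P^A_{g^*}\ll P^A_g$. Consequently, any real parameter $\theta(g)$ that has a weakly consistent estimator on $\mathcal G_\mu$ is constant on $\mathcal G_\mu$.
\end{itemize}
\end{thm}

\noindent Theorems 1 and 3 together give a dichotomy. For two distinct admissible immigration distributions with the same support, $P^A_g$ and $P^A_{g^*}$ are equivalent if the means agree and $\Wie_\tau(A)<\infty$. In every other case they are mutually singular.

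\section{Discussions}
\subsection{Some sampling schemes}
Definition \eqref{cap} gives two upper bounds:
\begin{equation}\label{capup}
\Ca_\tau(B)\le |B|,\qquad \Ca_\tau(B)\le(1+\operatorname{diam}B)^\tau .
\end{equation}
The first shows that $\Wie_\tau(A)<\infty$ whenever $\tau>1$. Moreover, each term of \eqref{wiener} is nonincreasing in $\tau$, because $1+|s-t|\le2^j$ on $A_j$. So every set $A$ has a threshold in $[0,1]$, below which $g$ can be estimated and above which only $\mu$ can. Table 1 gives examples.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
Observation dates & $g$ can be estimated if and only if\\ \hline
$\lfloor k^p\rfloor$, $p\ge1$ & $\tau\le1/p$\\
$\lfloor k\ln^p(k+2)\rfloor$, $0<p\le1$ & $\tau\le1$\\
$\lfloor k\ln^p(k+2)\rfloor$, $p>1$ & $\tau<1$\\
the prime numbers & $\tau\le1$\\
the first $\lceil2^{j-\sqrt j}\rceil$ dates of each block $[2^j,2^{j+1})$ & never\\ \hline
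\end{tabular}
\caption{Theorem 3 for several schemes. The intercept can be estimated in all of them.}
\end{table}

All the convergence claims in the table follow from \eqref{capup}. For divergence, take $\nu$ uniform on $A_j$. In the first three rows, $A_j$ has $M$ points with gaps at least $c2^j/M$, where $M$ is of order $2^{j/p}$ or $2^j/j^p$. Hence
\[
\mathcal E_\tau(\nu)\le\frac1M+\frac CM\sum_{i=1}^M\Big(\frac{i2^j}M\Big)^{-\tau}
\le\frac1M+\begin{cases}C2^{-j\tau},&\tau<1,\\ Cj2^{-j},&\tau=1,\end{cases}
\]
which gives those rows. For the primes, $M\ge c2^j/j$ by Chebyshev's bound, and any interval of length $2^i$ contains $O(2^i/i)$ primes by the Brun-Titchmarsh inequality. Thus $\mathcal E_1(\nu)\le C2^{-j}j\ln j$ for large $j$, and $\Wie_1(A)=\infty$. The same series shows that the primes on a coordinate axis are a recurrent set for the random walk on $\mathbb Z^3$ \citep{mckean}. Block sets like the last row appear in \citet{bpp}.

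As an illustration, take Poisson offspring, so that $\tau=2\mu$, and compare the INARCH model with the model having geometric immigration of the same mean. The complete path tells them apart with certainty exactly when $\mu\le1/2$. The observations at prime dates do so on the same range, and those at square dates exactly when $\mu\le1/4$.

\subsection{Comparison with complete observation}
The case $p=1$ of the first row recovers the known threshold $\tau\le1$. At the other extreme, the set $\{\lfloor e^{\sqrt i}\rfloor:i\ge1\}$ has only $O(\ln^2t)$ dates up to time $t$. For this set, Theorem 1 gives $\sqrt{\ln t_n}(\tilde\mu_n-\mu)\Rightarrow N(0,\sigma^2\mu)$, which is the rate and the variance that \citet{lua} obtains from all $t_n$ observations. Yet $\Wie_\tau(A)<\infty$ for every $\tau$. Discarding the other dates thus costs the time-weighted estimator nothing to first order, but it makes every other feature of $g$ impossible to estimate. We do not claim that $\tilde\mu_n$ is efficient: under complete observation, state weights do better \citep{lub}.

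\subsection{The role of the assumptions}
The arithmetic condition on $f$ cannot be dropped from Theorem 3$b)$. If all offspring counts are even, then $X_t$ and $\epsilon_t$ have the same parity, and $\Pp(\epsilon_t\text{ is odd})$ can be estimated from any infinite set of dates. Treating $f$ as known makes Theorem 3$b)$ stronger, and $\tilde\mu_n$ does not use $f$. It is, however, a restriction in Theorem 3$a)$. We have not tried to weaken the fourth moment conditions.

\section{Conclusion}
For an arbitrary deterministic set of dates, the series \eqref{wiener} decides whether the data determine the whole immigration distribution or only its mean. In particular, the intercept and its functions are the only immigration parameters that can be estimated under every sampling scheme. Two questions remain open: which features of the pair $(f,g)$ can be estimated when both are unknown, and what the best rate for estimating $g$ is when the series diverges.

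\appendix
\bigskip
\noindent In the proofs, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $f$, $g$ and $g^*$. We write $\asymp$ for two-sided bounds with such constants.

\section{Proof of Theorem 1}
Since $\prod_{k=2}^n(1-\Delta_k/t_k)=t_1/t_n\to0$, we have $\Lambda_n\ge\sum_{k\le n}\Delta_k/t_k\to\infty$. If $t_k/t_{k-1}\to1$, then $\Delta_k/\bar t_k\sim\ln(t_k/t_{k-1})$, so $\Lambda_n\sim\ln t_n$.

The variables $W_k=Y_k-Y_{k-1}-\mu\Delta_k$ are martingale differences, and $\Lambda_n(\tilde\mu_n-\mu)=M_n:=\sum_{k\le n}W_k/\bar t_k$. Adding the one-step conditional variances gives
\[
\E[W_k^2\mid Y_{k-1}]=\sigma^2\mu\Delta_k\bar t_k+\Big(b-\frac{\sigma^2\mu}2\Big)\Delta_k+\sigma^2\Delta_k(Y_{k-1}-\mu t_{k-1}).
\]
In particular $\E W_k^2\le C\Delta_k\bar t_k$. Thus $\sum_k\E(W_k/\bar t_k)^2/\Lambda_k^2<\infty$, and $M_n/\Lambda_n\to0$ almost surely by Kronecker's lemma.

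Next, $Y_{k-1}-\mu t_{k-1}=\sum_{j<k}W_j$, and $\sum_{k>j}\Delta_k/\bar t_k^{\,2}\le\sum_{k>j}\Delta_k/(t_{k-1}t_k)=1/t_j$ for $j\ge1$. The predictable variation of $M_n$ is therefore
\[
\sigma^2\mu\Lambda_n+O(1)+\sigma^2\sum_{j<n}c_{j,n}W_j,
\]
with deterministic $c_{j,n}\in[0,1/t_j]$. The last sum has mean zero and variance $O(\Lambda_n)$, so it is $o_P(\Lambda_n)$.

Finally, $\E(X_t-X_{t-1}-\mu)^4\le C\E(1+X_{t-1})^2\le Ct^2$. Burkholder's inequality gives $\E W_k^4\le C\Delta_k^2t_k^2$, so $\sum_{k\le n}\E(W_k/\bar t_k)^4\le C\Lambda_n=o(\Lambda_n^2)$. The martingale central limit theorem \citep[Corollary 3.1]{hh} completes the proof.

\section{Proof of Theorem 2}
Put $q_t=1-f_t(0)$ and $u_t=\Pp(X_t=0)=G_t(0)$. Both are nonincreasing. Expanding $f$ at $1$ gives $1/q_{t+1}-1/q_t=\sigma^2/2+O(q_t)$, hence $q_t=2/(\sigma^2t)+O(t^{-2}\ln t)$ and $\ln g(1-q_t)=-\tau/t+O(t^{-2}\ln t)$. This yields the well-known estimates
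\[
q_t\asymp(1+t)^{-1},\qquad u_t\asymp(1+t)^{-\tau}.
\]
For integers $t\ge0$ and $L\ge1$, equation \eqref{pgf} and Markov's inequality give
\begin{equation}\label{small}
G_t(1-q_L)=\frac{u_{t+L}}{u_L},\qquad
\Pp(X_t\le L)\le\frac{G_t(1-q_L)}{(1-q_L)^L}\le CL^\tau u_{t+L}.
\end{equation}

Let $S_t$ be the process without immigration, started from one individual. For $r=2,3,4$ we have $\E[S_{t+1}^r\mid S_t]\le S_t^r+CS_t^{r-1}$, so $\E S_t^r\le C(1+t)^{r-1}$ for $r=1,\dots,4$. We also use two classical limits. Given $S_t>0$, the variable $q_tS_t$ converges in law to a standard exponential \citep[Yaglom's theorem, Section I.9]{an}. The variable $X_t/t$ converges in law to a gamma distribution with shape $\tau$ and scale $\sigma^2/2$ \citep[a consequence of Theorem 2.1]{ww89}.

\subsection*{Part $a)$}
We follow the usual argument, as in \citet{bpp}. Let $E_j$ be the event that $X_t=0$ for some $t\in A_j$, where $A_j\ne\emptyset$. For a probability $\nu$ on $A_j$, the variable $V=\sum_t\nu(t)\one\{X_t=0\}$ satisfies $\E V\ge c2^{-j\tau}$ and $\E V^2\le C2^{-j\tau}\mathcal E_\tau(\nu)$. By the Cauchy-Schwarz inequality, $\Pp(E_j)\ge c2^{-j\tau}\Ca_\tau(A_j)$.

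Conversely, start the process from $0$ at a time $v\le2^{j-1}$. Let $p$ be the probability of $E_j$, and let $\nu$ be the law of the first zero in $A_j$, given $E_j$. For $t\in A_j$ we have $u_{t-v}=p\sum_{s\le t}\nu(s)u_{t-s}$. Integrating against $\nu$ gives $p\,\mathcal E_\tau(\nu)\le C2^{-j\tau}$, so $p\le C2^{-j\tau}\Ca_\tau(A_j)$. Taking $v=0$, and then using the strong Markov property at the first zero in $A_i$, we obtain
\[
\Pp(E_j)\asymp2^{-j\tau}\Ca_\tau(A_j),\qquad \Pp(E_i\cap E_j)\le C\,\Pp(E_i)\Pp(E_j)\quad(j\ge i+2).
\]
If $\Wie_\tau(A)<\infty$, the Borel-Cantelli lemma applies. If $\Wie_\tau(A)=\infty$, the Kochen-Stone lemma shows that infinitely many $E_j$ occur with positive probability. The state $0$ is then recurrent, and this event is invariant under finite permutations of the i.i.d.\ gaps between zeros. By the Hewitt-Savage law, it has probability one.

\subsection*{Part $b)$}
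We write $H(U,U^*)$ for the value of $H$ between the laws of $U$ and $U^*$. Recall that $H$ is jointly convex and does not increase under a common Markov kernel. Suppose that $V$ and $V^*$ are obtained from $U$ and $U^*$ through two kernels, and let $\eta(x)$ be the value of $H$ between these kernels at $x$. The value of $H$ between the joint laws is $H(U,U^*)+\sum_x\sqrt{\Pp(U=x)\Pp(U^*=x)}\,\eta(x)$. Hence
\begin{equation}\label{chain}
H(V,V^*)\le H(U,U^*)+\tfrac12\E\eta(U)+\tfrac12\E\eta(U^*).
\end{equation}
For a real sequence $\nu$, or for its generating function, put $\|\nu\|=\sum_{y\ge0}(1+y)^4|\nu(y)|$. This norm is submultiplicative under convolution.

\begin{lem}
Let $\Sigma_r=\zeta_1+\dots+\zeta_r$ be a sum of i.i.d.\ counts. Assume that, for some $r_0$, the sum $\Sigma_{r_0}$ gives probability at least $\kappa>0$ to each of two consecutive integers. Let $\xi$ and $\xi^*$ be counts independent of the $\zeta_i$, with the same mean and with $\Pp(\xi=0)\ge\kappa$. Let $\nu$ be the difference of their laws, and $\delta=\|\nu\|$. Then, for $r\ge0$,
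\[
H(\Sigma_r+\xi,\Sigma_r+\xi^*)\le C\,\frac{\delta+\delta^2}{(1+r)^2},
\]
where $C$ depends only on $\kappa$ and $r_0$.
\end{lem}

\begin{proof}
First replace $\Sigma_r$ by a binomial $(n,1/2)$ variable with mass function $\beta=\beta_n$, and $r$ by $n$. Since $H\le\delta$, we may assume $n\ge64$. Let $p$ and $p^*$ be the two mass functions to be compared. Because $\sum\nu(j)=\sum j\nu(j)=0$, we have $p(y)-p^*(y)=\sum_{j\ge2}\nu(j)D_j(y)$, where
\begin{align*}
D_j(y)&=\beta(y-j)-\beta(y)-j[\beta(y-1)-\beta(y)]=\sum_{i=0}^{j-2}(j-1-i)D_2(y-i),\\
D_2(z)&=4\beta_{n+2}(z)\,\frac{(n+2-2z)^2-(n+2)}{(n+1)(n+2)}.
\end{align*}
Write $p-p^*=\alpha_1+\alpha_2$, where $\alpha_1$ collects the terms with $j\le\sqrt n$ and $0\le y\le3n/4$.

For such terms, put $v=|y-n/2|/\sqrt n$. If $0\le z\le y$, then $\beta(z-1)/\beta(z)\le y/(n-y)\le1+8v/\sqrt n$. So $\beta(y-i)\le e^{8v}\beta(y)$ for $0\le i\le\sqrt n$. Since $\beta_{n+2}(z)$ is an average of $\beta(z)$, $\beta(z-1)$ and $\beta(z-2)$, it follows that $|D_j(y)|\le Cj^2e^{9v}\beta(y)/n$. Using $p\ge\kappa\beta$ and Hoeffding's inequality, we get
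\[
\sum_{y\le3n/4}\frac{\alpha_1(y)^2}{p(y)}\le\frac{C\delta^2}{n^2}\sum_ye^{18v}\beta(y)\le\frac{C\delta^2}{n^2}.
\]

Now consider the other terms. If $j>\sqrt n$, then $\sum_y|D_j(y)|\le2+2j\max\beta\le Cj^4/n^2$. If $j\le\sqrt n$, then $\sum_{y>3n/4}|D_j(y)|\le(2+2j)\sum_{y>5n/8}\beta(y)\le Cj/n^2$. Thus $\sum_y|\alpha_2(y)|\le C\delta/n^2$. The binomial case follows from
\[
(\sqrt p-\sqrt{p^*})^2\le\min\{(p-p^*)^2/p,\ |p-p^*|\}\le4\alpha_1^2/p+2|\alpha_2|,
\]
where $\alpha_1^2/p$ is read as $0$ when $\alpha_1=0$.

For the general case we extract a Bernoulli part, as in \citet{mcd}. The law of $\Sigma_{r_0}$ is a mixture that gives weight $2\kappa$ to a translate of the Bernoulli $(1/2)$ law. So the law of $\Sigma_r$ is a mixture of translates of binomial $(N,1/2)$ laws, where $N$ is binomial $(\lfloor r/r_0\rfloor,2\kappa)$. We conclude by convexity, since $\E(1+N)^{-2}\le C(1+r)^{-2}$.
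\end{proof}

The support of $f$ contains $0$ and has greatest common divisor $1$. Hence there are $r_0$ and $z_0\ge1$ such that any sum of at least $r_0$ offspring counts takes both values $z_0$ and $z_0+1$ with positive probability. Lemma 1 now gives the first claim:
\begin{equation}\label{onestep}
h(x,1)\le C_1(1+x)^{-2}.
\end{equation}

\begin{lem}
If $\tau\le1$, then $h(0,d)\le Cd^{-\tau}$ for all $d\ge1$.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to dyadic blocks.} Fix a large integer $L_0$. We may assume $d\ge L_0$. Define $a_J=d$ and $a_{j-1}=\lfloor a_j/2\rfloor$ for $2\le j\le J$, with $J$ chosen so that $L_0\le a_1<2L_0$. Put $a_0=0$. Let $R_j$ be the number of individuals at time $d-a_j$ whose line is still alive at time $d$. This is the reduced process \citep{fss}, read at dyadic distances from $d$. We have $R_J=0$ and $R_0=X_d$, and $R_j$ has the law of $q_{a_j}\circ X_{d-a_j}$, where $\circ$ is binomial thinning.

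Fix $j\ge1$, and write $a=a_{j-1}$, $\ell=a_j-a$ and $q=q_a$. Then
\[
R_{j-1}\overset{d}{=}\zeta_1+\dots+\zeta_{R_j}+\xi,
\]
with all variables on the right independent. Here $\xi$ has the law of $q\circ X_\ell$, and each $\zeta_i$ has the law of $q\circ S_\ell$ conditioned to be positive. Indeed, $\Pp(q\circ S_\ell>0)=q_{a_j}$, and the claim is the identity $G_{d-a}(w)=G_{d-a_j}(f_\ell(w))G_\ell(w)$ at $w=1-q+qs$.

The law of $\zeta_i$ does not involve $g$. Let stars denote the variables built from $g^*$, and put $\eta_j(r)=H(\Sigma_r+\xi,\Sigma_r+\xi^*)$. Both $\xi$ and $\xi^*$ have mean $q\ell\mu$. Iterating \eqref{chain} gives
\begin{equation}\label{blocks}
h(0,d)\le\frac12\sum_{j=1}^J\big[\E\eta_j(R_j)+\E\eta_j(R_j^*)\big].
\end{equation}

\emph{Step 2: few lineages are unlikely.} Given $r\ge0$, choose an integer $L$ with $a_j\le L\le C(1+r)a_j$ and $q_L\le q_{a_j}/(r+2)$. By Markov's inequality and \eqref{small},
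\[
\Pp(R_j\le r)\le e\,\E\Big(1-\frac1{r+2}\Big)^{R_j}\le e\,G_{d-a_j}(1-q_L)\le e\,\frac{u_d}{u_L}\le C\Big(\frac{(1+r)a_j}d\Big)^\tau .
\]
Since $\tau<6/5$, summing over dyadic values of $1+r$ yields
\begin{equation}\label{few}
\E(1+R_j)^{-6/5}\le C(a_j/d)^\tau,
\end{equation}
and likewise for $R_j^*$.

\emph{Step 3: the laws of $\xi$ and $\xi^*$ are close.} Let $j\ge2$, so that $a\ge L_0$, $\ell\in\{a,a+1\}$ and $q\asymp1/a$. The generating function of $\xi$ is $\prod_{i<\ell}g(\phi_i)$, where $\phi_i$ is that of $q\circ S_i$. We have
\[
\|\phi_i-1\|\le17\,\E(q\circ S_i)^4\le C\sum_{r=1}^4q^r\E S_i^r\le Cq .
\]
We claim that $\|\phi_i^m-1-m(\phi_i-1)\|\le Cm^4q^2$ for every integer $m\ge0$. If $mq\le1$, the binomial expansion bounds the left side by $C(mq)^2$. If $mq>1$, note that $\|\phi_i^m\|$ is the fourth moment of one plus a sum of $m$ independent copies of $q\circ S_i$. The first four moments of each copy are at most $Cq$, so the left side is at most $C(mq)^4$. This proves the claim.

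Averaging over $m$ under $g$ and $g^*$, whose means agree, we get
\[
\|g(\phi_i)-g^*(\phi_i)\|\le Cq^2,\qquad \max\{\|g(\phi_i)\|,\|g^*(\phi_i)\|\}\le1+Cq .
\]
By telescoping the products, the difference $\nu$ of the laws of $\xi$ and $\xi^*$ satisfies
\[
\delta=\|\nu\|\le C\ell q^2(1+Cq)^\ell\le C/a .
\]

\emph{Step 4: two bounds on $\eta_j$.} Still let $j\ge2$. By Yaglom's theorem, given $S_\ell>0$, the variable $q\circ S_\ell$ converges as $a\to\infty$ to a Poisson variable with a standard exponential mean. So $\Pp(\zeta_1=y)\to2^{-y}$ for $y\ge1$, and the values $1$ and $2$ each have probability at least $1/8$ if $L_0$ is large. Also $\Pp(\xi=0)=u_{a+\ell}/u_a\ge c$. Lemma 1 gives
\begin{equation}\label{eta1}
\eta_j(r)\le Ca^{-1}(1+r)^{-2}.
\end{equation}

For $L_0$ large and $1\le y\le a$, the gamma limit and the inequality $\binom xy\ge(x/y)^y$ give
\[
\Pp(\xi=y)\ge\Pp(a\le X_\ell\le2a)\,(aq/y)^y(1-q)^{2a}\ge c\,(c/y)^y .
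\]
With $K=(\ln a)^{3/4}$, it follows that $\Pp(\xi=y)\ge ca^{-1/2}$ for $0\le y\le K$. Therefore
\begin{equation}\label{eta2}
\eta_j(r)\le H(\xi,\xi^*)\le\sum_{y\le K}\frac{\nu(y)^2}{\Pp(\xi=y)}+\sum_{y>K}|\nu(y)|
\le C\delta^2\sqrt a+\frac\delta{K^4}\le\frac C{a(\ln a)^3}.
\end{equation}
The geometric mean of \eqref{eta1} and \eqref{eta2}, with weights $3/5$ and $2/5$, gives
\[
\eta_j(r)\le Ca_{j-1}^{-1}(\ln a_{j-1})^{-6/5}(1+r)^{-6/5}.
\]

\emph{Step 5: summation.} For $j=1$ we have $q=1$, and $\ell=a_1$ takes finitely many values. If $L_0$ is large, then $\Pp(S_{\ell-1}\ge r_0)>0$, so $\zeta_1$ takes both values $z_0$ and $z_0+1$ with positive probability. Lemma 1 gives $\eta_1(r)\le C(1+r)^{-2}$. For $j\ge2$ we have $a_j\le3a_{j-1}$ and $a_{j-1}\ge2^{j-2}L_0$. Since $\tau\le1$, \eqref{blocks} and \eqref{few} yield
\[
h(0,d)\le Cd^{-\tau}\Big(1+\sum_{j=2}^Ja_{j-1}^{\tau-1}j^{-6/5}\Big)\le Cd^{-\tau}.\qedhere
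\]
\end{proof}

It remains to treat a general starting point when $\tau\le1$. Write $\E_x$ for expectation given $X_0=x$, under either $g$ or $g^*$. Let $x\ge d\ge2$, $z=x+d$ and $w=X_1-x-1$. Taylor's formula gives
\[
(z+w)^{-1-\tau}\le z^{-1-\tau}\Big(1-(1+\tau)\frac wz+C\frac{w^2}{z^2}\Big)+\one\{w<-z/2\}.
\]
We have $\E_xw=\mu-1$ and $\E_xw^2\le Cx$. The event $\{w<-z/2\}$ implies $X_1<x/2$, which has probability at most $e^{-cx}$ by Chernoff's bound for the lower tail. As $z\le2x$, there is a constant $C_2\ge1$ such that $\E_x(z+w)^{-1-\tau}\le z^{-1-\tau}(1+C_2/x)$. Multiplying by $d-1$, we obtain
\begin{equation}\label{super}
\E_x\Phi(X_1,d-1)\le\Phi(x,d)-\tfrac12z^{-1-\tau}\qquad\text{if }x>2C_2d .
\end{equation}

If $x\le2C_2d$, then $h(x,d)\le h(0,d)$, because the descendants of the $x$ initial individuals form an independent summand whose law does not involve $g$. By Lemma 2 and \eqref{onestep}, we can thus choose $C_3\ge8C_1$ such that $h(x,d)\le C_3\Phi(x,d)$ whenever $x\le2C_2d$ or $d=1$. The remaining cases follow by induction on $d$. Indeed, \eqref{onestep} gives $h(x,1)\le4C_1z^{-1-\tau}$, so \eqref{chain} and \eqref{super} imply
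\[
h(x,d)\le4C_1z^{-1-\tau}+C_3\Phi(x,d)-\tfrac12C_3z^{-1-\tau}\le C_3\Phi(x,d).
\]

\subsection*{Part $c)$}
Let $T$ be the last $t\in A\cup\{0\}$ with $X_t=0$. It is almost surely finite by $a)$. So it is enough to prove that
\[
I:=\E\sum_k\Phi(Y_{k-1},\Delta_k)\one\{T<t_k\}<\infty .
\]

We first show that, for every integer $L\ge\Delta_k$,
\begin{equation}\label{harnack}
\Pp(Y_{k-1}\le L,\ T<t_k+L)\le CL^\tau\,\Pp(Y_k=0,\ T<t_k+L).
\end{equation}
Put $v=t_k+L$. The event $\{T<v\}$ depends only on $(X_t)_{t\ge v}$. Let $\varphi(x)$ be its probability when $X_v=x$. From time $v$ on, the process is the sum of $x$ independent families and of an independent process with immigration started from $0$. Condition on the latter, and let $D$ be the set of its zeros in $A\cap[v,\infty)$. The conditional probability of $\{T<v\}$ equals $1$ if $D$ is empty, $0$ if $D$ is infinite, and $1-f_{\max D-v}(0)^x$ otherwise. Hence $\varphi$ is nonnegative, nondecreasing and concave, so that
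\[
\varphi(L)\one\{x\ge L\}\le\varphi(x)\le(1+x/L)\varphi(L).
\]
On $\{Y_{k-1}\le L\}$ we have $\E[X_v\mid Y_{k-1}]\le(1+2\mu)L$, and so $\Pp(T<v\mid Y_{k-1})\le C\varphi(L)$. On the other hand, $\Pp(T<v\mid Y_k=0)\ge\Pp(X_L\ge L)\varphi(L)\ge c\varphi(L)$, since $\Pp(X_L\ge L)$ is positive for each $L$ and has a positive limit. Finally, \eqref{small} and $L\ge\Delta_k$ give $\Pp(Y_{k-1}\le L)\le CL^\tau u_{t_k}=CL^\tau\Pp(Y_k=0)$. These three bounds prove \eqref{harnack}.

Now $\Phi(x,\Delta)\le C\sum_{i\ge0}2^{-i}(2^i\Delta)^{-\tau}\one\{x\le2^i\Delta\}$. Applying \eqref{harnack} with $L=2^i\Delta_k$, and then summing over $i$, we get
\[
I\le C\sum_k\sum_{i\ge0}2^{-i}\,\Pp(Y_k=0,\ T-t_k<2^i\Delta_k)
\le C\,\E\sum_{k:\,t_k\le T}\one\{Y_k=0\}\frac{\Delta_k}{T-t_{k-1}} .
\]

Condition on $T=t\in A$. By the Markov property, $\Pp(Y_k=0\mid T=t)=u_{t_k}u_{t-t_k}/u_t$ for $t_k\le t$. The indices with $t_k\le t/2$ contribute at most $\sum2\Delta_k/t\le1$. For the other indices, the conditional probability is at most $C(1+t-t_k)^{-\tau}$. Group them according to $2^i\le1+t-t_k<2^{i+1}$. In each group, the first ratio $\Delta_k/(t-t_{k-1})$ is at most $1$. The other ratios have denominators at least $2^i$ and numerators adding up to at most $2^i$. So the conditional expectation is at most $1+C\sum_i2^{-i\tau}$, uniformly in $t$. Hence $I<\infty$.

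\section{Proof of Theorem 3}
\subsection*{Part $a)$}
Let $V_n$ be a sum of $n$ adapted variables with values in $[0,1]$, and let $\bar V_n$ be its compensator. For every real $\lambda$, the process $\exp(\lambda V_n-(e^\lambda-1)\bar V_n)$ is a supermartingale. The maximal inequality with $\lambda=\ln(1\pm\eta)$ gives
\begin{equation}\label{conc}
\Pp\big(\exists n:\ \bar V_n\ge v,\ |V_n/\bar V_n-1|\ge\eta\big)\le2e^{-\eta^2v/3},\qquad v>0,\ 0<\eta<1 .
\end{equation}
By Theorem 2$a)$, $N_n\to\infty$. By L\'evy's extension of the Borel-Cantelli lemma, its compensator satisfies $\bar N_n\sim N_n$ almost surely.

Fix $s\in[0,1)$, and consider the sums
\[
V'_{j,n}=\sum_{k\le n}U_k(s_j)g(s_{j+\Delta_k}),\qquad V''_{j,n}=\sum_{k\le n}U_k(s_{j+1}).
\]
By \eqref{moment}, $\bar V'_{j,n}=g(s_j)\bar V''_{j,n}$. Since $G_t$ is increasing, $\bar V''_{j,n}\ge\bar N_n$. So both compensators are at least $g(0)\bar N_n$. For each integer $m\ge2$, apply \eqref{conc} with $v=g(0)m$ and $\eta=m^{-1/3}$ to the $2(m+1)$ sums with $j\le m$. The resulting bounds are summable in $m$. Using the Borel-Cantelli lemma and taking $m=\lfloor\bar N_n\rfloor$, we find that almost surely, for all large $n$,
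\[
\Big|\ln\frac{V'_{j,n}}{g(s_j)V''_{j,n}}\Big|\le3N_n^{-1/3}\qquad\text{for all }j<r_n .
\]

Put $e_j=|\ln(\gamma_j/g(s_j))|$. The coefficients in \eqref{ghat} are nonnegative, so $e_j\le3N_n^{-1/3}+\sup_{i>j}e_i$ for $j<r_n$. For $j\ge r_n$ we have $e_j\le-\ln g(1-q_{r_n})\le C/r_n$. Backward induction gives, almost surely,
\begin{equation}\label{rate}
\sup_j|\gamma_j-g(s_j)|=O\big(r_nN_n^{-1/3}+1/r_n\big)=O(N_n^{-1/12}).
\end{equation}
In particular, $\hat g_n(s)\to g(s)$.

To estimate $g$ in total variation, fix a countable dense family of distributions on the nonnegative integers. Let $\check g_n$ be its first member that minimizes $\sum_{i\ge2}2^{-i}\min\{1,|\check g(1/i)-\hat g_n(1/i)|\}$ up to $1/n$. Almost surely, $\check g_n(1/i)\to g(1/i)$ for all $i\ge2$. Vitali's theorem gives convergence of the coefficients, and Scheff\'e's lemma gives convergence in total variation.

To estimate $b$, take $s=0$ and $j=\lceil\ln(2+N_n)\rceil$, and put $\rho_i=(1-\gamma_i)/q_i$. By \eqref{rate} and Taylor's formula, $\rho_i=\mu-g''(1)q_i/2+O(j^{-2})$ for $i\in\{j,2j\}$. Hence $\rho_j\to\mu$ and $2(\rho_{2j}-\rho_j)/(q_j-q_{2j})\to g''(1)$. It remains to use $b=g''(1)+\mu-\mu^2$.

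\subsection*{Part $b)$}
We use the Kabanov-Liptser-Shiryaev criterion \citep[Chapter VII, Section 6]{shiryaev} in the following form. Let $P$ and $P^*$ be laws of a sequence of discrete variables, such that each finite-dimensional marginal of $P^*$ is absolutely continuous with respect to that of $P$. Let $H_k$ be the value of $H$ between the two conditional laws of the $k$-th variable given the earlier ones. Then $P^*\ll P$ if and only if $\sum_kH_k<\infty$, $P^*$-almost surely.

By the condition on the supports, every finite path that is possible under $g^*$ is possible under $g$. If $\tau\le1$, then $H_k=h(Y_{k-1},\Delta_k)\le C\Phi(Y_{k-1},\Delta_k)$ by Theorem 2$b)$. This is almost surely summable by Theorem 2$c)$, applied under $g^*$.

If $\tau>1$, we apply the criterion to the complete path, which is the setting of \citet{win91}. Choose $1<\rho<\min(\tau,2)$. By \eqref{small}, under $g^*$ we have $\Pp(X_t\le L)\le C(L/t)^\rho$ for all $t,L\ge1$, and so $\E(1+X_t)^{-2}\le Ct^{-\rho}$. By \eqref{onestep}, $\sum_th(X_t,1)<\infty$ almost surely. Absolute continuity for the complete path implies it for the observed subsequence. Thus $P^A_{g^*}\ll P^A_g$ in both cases.

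Finally, let $g,g^*\in\mathcal G_\mu$ be arbitrary, and let $\bar g=(g+g^*)/2\in\mathcal G_\mu$. Both $P^A_g$ and $P^A_{g^*}$ are absolutely continuous with respect to $P^A_{\bar g}$. An estimator that converges in probability to $\theta(\bar g)$ under $\bar g$ therefore has the same limit under $g$ and $g^*$. If it is consistent on $\mathcal G_\mu$, then $\theta(g)=\theta(\bar g)=\theta(g^*)$.

\end{document}
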